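\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\renewcommand{\H}{\mathcal{H}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathds{1}}
\newcommand{\complex}{\mathbb{C}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Herm}{Herm}

\begin{document}

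\title{\bf $\X$-arability without de Finetti theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many questions about entanglement ask whether a mixed state is \textit{$\X$-arable}, that is, a mixture of pure states taken from a given algebraic variety $\X$. Derksen, Johnston and Lovitz characterized these states by a hierarchy of semidefinite programs, whose completeness they deduced from the quantum de Finetti theorem. We show that the de Finetti theorem can be dispensed with. We give:
\begin{itemize}
\item A half-page proof that the \textit{$\X$-tensions} hierarchy is complete, for every variety and every homogeneous ideal defining it. Beyond linear algebra and compactness, it uses only that a compact convex set in finite dimensions is the convex hull of its extreme points.
\item An equally short proof of their generic degree bound for \textit{$\X$-tangled subspaces}, with semicontinuity of matrix rank in place of generic initial ideals.
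\end{itemize}
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Fix a complex Hilbert space $\H$ of finite dimension $N$ and a homogeneous ideal $I$ of polynomials on $\H$. The ideal defines a variety of pure states
\[
\X=\{\psi\psi^* : \|\psi\|=1 \text{ and } f(\psi)=0 \text{ for all } f\in I\}.
\]
Following Derksen, Johnston and Lovitz~\cite{DJL24}, we call a state \textit{$\X$-arable} if it belongs to $\conv(\X)$. Suitable choices of $\X$ give the separable states, their bosonic and fermionic analogues, the biseparable states, and the states of bounded Schmidt number.

The main theorem of~\cite{DJL24} characterizes $\X$-arability through extensions to many copies of $\H$, as the hierarchy of~\cite{DPS04} does for separability. Its proof is a reduction to the quantum de Finetti theorem, which does nearly all of the work. We therefore ask:

\begin{question}
Can this characterization be proven directly, with less effort than a de Finetti theorem takes?
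\end{question}

We show that it can, by examining a single extreme point of the set of states that pass every test.

\subsection{Completeness of the $\X$-tensions hierarchy}

Write $I_k^\perp$ for the space of symmetric tensors in $\H^{\otimes k}$ annihilated by all forms of degree $k$ in $I$. In Section~\ref{sec:main} we prove the following.

\begin{theorem}[{$\X$-tensions hierarchy~\cite[Theorems 1.3 and 3.2]{DJL24}}]\label{thm:intro}
A state $\rho$ on $\H$ is $\X$-arable exactly when, for each $k\geq 1$, it is the one-copy marginal of a state on $\H^{\otimes k}$ with image in $I_k^\perp$.
\end{theorem}

The ideal need not be radical, and $\X$ may be singular, reducible or empty. When $I$ is the full ideal of $\X$, we have $I_k^\perp=\spn\{\psi^{\otimes k}:\psi\psi^*\in\X\}$, the space called $\X^k$ in~\cite{DJL24}.

Here is the argument. Let $\rho$ be extreme among the states that extend to every level. Measuring one copy of a long extension leaves a long extension, so by extremality the outcome reveals nothing about a second copy. Two copies are thus in the state $\rho\otimes\rho$. This state is supported on symmetric tensors, so $\rho$ is pure. The only possible extensions of $\rho$ are then its tensor powers, and so $\rho\in\X$.

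By comparison, the proof in~\cite{DJL24} takes a bound $d$ on the degrees of generators of $I$, passes to a limit of $d$-copy marginals, decomposes the limit by the bosonic de Finetti theorem, and checks that each term lies in $\X$. A proof of the de Finetti theorem must be added to this. The original ones work on an infinite tensor product~\cite{Sto69,HM76}, and that of~\cite{CFS02} relies on the classical de Finetti theorem. The shortest ones we know integrate over the sphere, apply Schur's lemma, and estimate an error term~\cite{CKMR07,Chi11,Har13}. Others use entropy inequalities~\cite{BH13} or, recently, optimality conditions at the closest tensor power~\cite{JWX26}. Our proof needs neither the reduction nor any of these tools, and it contains no estimates. The price is that, unlike the finite de Finetti theorems, it provides no rate of convergence. None is asserted in Theorem~\ref{thm:intro}.

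The principle that conditioning forces an extreme point to factorize is not ours. Hewitt and Savage used it for exchangeable measures~\cite{HS55}, St{\o}rmer proved its quantum counterpart~\cite{Sto69}, and it also underlies the multiplicativity of extreme positive functionals~\cite{BLP66}. That Bose symmetry makes the factors pure goes back to Hudson and Moody~\cite{HM76}. These are the arguments closest to the present one. What is new here, as far as we know, is the choice of convex set. We take extreme points among states of \textit{one} copy, with the constraints from $I$ already imposed. As a result no compatible infinite sequence of extensions is constructed, no representing measure appears, and factorization is needed for only two copies, whatever the degrees of the equations of $\X$.

\subsection{Consequences for optimization and for subspaces}

Two further hierarchies of~\cite{DJL24} follow from Theorem~\ref{thm:intro} by compactness. The first computes the maximum of a Hermitian operator over $\X$ as a limit of eigenvalues (Section~\ref{sec:opt}). The second certifies that a subspace $\U\subseteq\H$ is \textit{$\X$-tangled}, meaning that no $\psi\in\U$ has $\psi\psi^*\in\X$. Its level $k$ tests whether $I_k^\perp\cap\U^{\otimes k}=\{0\}$ (Section~\ref{sec:sub}). The generic polynomial time guarantees for this test rest on the next bound, which we also reprove.

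\begin{theorem}[{Generic degree bound~\cite[Theorem 1.9 and Section 6.3]{DJL24}}]\label{thm:generic}
Let $1\leq s\leq N$ and $k\geq 1$ satisfy
\[
\dim I_k^\perp<\binom{N-s+k}{k}.
\]
Then $I_k^\perp\cap\U^{\otimes k}=\{0\}$ for all $\U$ in a dense Zariski open set of $s$-dimensional subspaces of $\H$. In particular, these subspaces are $\X$-tangled.
\end{theorem}

This is the dual form, over $\complex$, of a theorem of Eakin and Sathaye~\cite{ES76}; see also~\cite{OC87}. The proof in~\cite{DJL24} uses Borel-fixed initial ideals, as does an earlier proof by Hoa and Trung~\cite{HT03}. Caviglia~\cite{Cav05} derives the result from Green's hyperplane restriction theorem. Our proof, in Section~\ref{sec:generic}, uses only linear algebra and is independent of Theorem~\ref{thm:intro}. The Eakin--Sathaye theorem holds over all infinite fields, whereas we treat only $\complex$.

\section{Background and notation}\label{sec:background}

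A \textit{state} is a positive semidefinite operator of trace one. A state $\rho$ is \textit{pure}, i.e.\ of the form $\psi\psi^*$, if and only if $\tr(\rho^2)=1$. We write $\Herm(\H)$ for the Hermitian operators on $\H$ and $\I$ for the identity. On $\H^{\otimes n}$, the partial trace over all factors after the first $k$ is denoted $\tr_{>k}$.

We need one textbook fact about convexity.

\begin{fact}[Minkowski]\label{fact:minkowski}
A compact convex subset of a finite dimensional real vector space is the convex hull of its extreme points.
\end{fact}

This follows by induction on the dimension of the set. In positive dimension, each point lies on a segment between two relative boundary points, and a supporting hyperplane places each of those in a face of smaller dimension.

\subsection{Symmetric tensors and ideals}

Let $S^k(\H)\subseteq\H^{\otimes k}$ be the space of tensors fixed by every permutation of the factors. A state with image in $S^k(\H)$ is permutation invariant, so its marginals do not depend on which factors are kept.

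We identify forms of degree $k$ with elements $f\in S^k(\H^*)$ by $f(\psi)=(f,\psi^{\otimes k})$, where $(\cdot,\cdot)$ is the bilinear pairing. The product of two forms is then their symmetrized tensor product. With $I_k$ the degree $k$ part of $I$, put
\[
I_k^\perp=\{v\in S^k(\H) : (f,v)=0 \text{ for all } f\in I_k\}.
\]
Only two properties of these spaces matter for Theorem~\ref{thm:intro}. The first restates the definition of $\X$: for a unit vector $\psi$,
\begin{equation}\label{eq:points}
\psi\psi^*\in\X \iff \psi^{\otimes k}\in I_k^\perp \text{ for all } k\geq 1.
\end{equation}
The second expresses that $I$ is an ideal:
\begin{equation}\label{eq:nested}
I_n^\perp\subseteq I_k^\perp\otimes\H^{\otimes (n-k)}\qquad\text{for } n>k.
\end{equation}
To verify it, contract the last $n-k$ factors of $v\in I_n^\perp$ with any $g\in(\H^*)^{\otimes(n-k)}$. The result $w$ is symmetric. For $f\in I_k$ we have $(f,w)=(f\otimes g,v)=0$, since $v$ is symmetric and the symmetrization of $f\otimes g$ lies in $I_n$. Thus $w\in I_k^\perp$.

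\section{$\X$-tendability and extreme points}\label{sec:main}

In this section we prove Theorem~\ref{thm:intro}, which we first restate in the terminology of~\cite{DJL24}.

\begin{definition}
A state $\sigma$ on $\H^{\otimes k}$ is a \textit{$(k,\X)$-tension} of $\rho$ if $\im(\sigma)\subseteq I_k^\perp$ and $\tr_{>1}(\sigma)=\rho$. Let $\T_k$ be the set of states that have a $(k,\X)$-tension, and let $\T=\bigcap_{k\geq 1}\T_k$.
\end{definition}

\begin{theorem}\label{thm:main}
$\T=\conv(\X)$.
\end{theorem}

\begin{proof}
Each $\T_k$ is a linear image of a compact convex set, so $\T_k$ and $\T$ are compact and convex. By~\eqref{eq:points}, $\X\subseteq\T$. By Fact~\ref{fact:minkowski}, it remains to show that every extreme point $\rho$ of $\T$ lies in $\X$. For each $n$ choose an $(n,\X)$-tension $\sigma_n$ of $\rho$, and let $\tau$ be a limit point of the two-copy marginals $\tau_n=\tr_{>2}(\sigma_n)$.

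\medskip\noindent\textit{Step 1: $\tau=\rho\otimes\rho$.}
Let $B\in\Herm(\H)$ satisfy $\tr(B\rho)=0$ and $-\I\leq B\leq\I$. For $n>k$, consider the two operators
\[
\tr_{>k}\Big[\big(\I^{\otimes(n-1)}\otimes(\I\pm B)\big)\,\sigma_n\Big].
\]
They are positive semidefinite, because $\I\pm B\geq 0$ acts on a factor that is traced out. They have trace $1\pm\tr(B\rho)=1$, and their images lie in $I_k^\perp$ by~\eqref{eq:nested}. Hence their one-copy marginals lie in $\T_k$. By the symmetry of $\sigma_n$, these marginals are $\rho\pm\tr_{>1}[(\I\otimes B)\tau_n]$. Since $\T_k$ is closed and $k$ is arbitrary,
\[
\rho\pm\tr_{>1}[(\I\otimes B)\tau]\in\T .
\]
As $\rho$ is extreme, $\tr_{>1}[(\I\otimes B)\tau]=0$. So the identity
\[
\tr[(A\otimes B)\tau]=\tr(A\rho)\tr(B\rho)\qquad\text{for all } A\in\Herm(\H)
\]
holds for each such $B$. It also holds for $B=\I$. Together these operators span $\Herm(\H)$, so $\tau=\rho\otimes\rho$.

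\medskip\noindent\textit{Step 2: $\rho$ is pure.}
Let $F$ swap the factors of $\H\otimes\H$. Each $\tau_n$ has image in $S^2(\H)$, so $F\tau=\tau$. Therefore
\[
\tr(\rho^2)=\tr[F(\rho\otimes\rho)]=\tr(F\tau)=1,
\]
and $\rho=\psi\psi^*$ for a unit vector $\psi$.

\medskip\noindent\textit{Step 3: $\rho\in\X$.}
Every one-copy marginal of $\sigma_k$ is $\psi\psi^*$, so the projection $\psi\psi^*$, applied to any one factor, fixes each vector in $\im(\sigma_k)$. Thus $\im(\sigma_k)$ is the line spanned by $\psi^{\otimes k}$. This gives $\psi^{\otimes k}\in I_k^\perp$ for every $k$, and $\rho\in\X$ by~\eqref{eq:points}.
\end{proof}

\begin{remark}
The de Finetti statement invoked in~\cite{DJL24} is now a special case. Take $\H=S^d(\J)$ for a Hilbert space $\J$, and let $I$ be the full ideal of the Veronese variety $\X=\{(\phi\phi^*)^{\otimes d}:\|\phi\|=1\}$, so that $I_k^\perp=S^{dk}(\J)$. Theorem~\ref{thm:main} then says that a state on $S^d(\J)$ that extends to $S^{dk}(\J)$ for every $k$ is a mixture of states $(\phi\phi^*)^{\otimes d}$.
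\end{remark}

\section{Hermitian optimization over $\X$}\label{sec:opt}

For completeness we recover the eigenvalue hierarchy of~\cite[Section 4]{DJL24}, by the same compactness argument as is used there.

\begin{cor}
Suppose $\X\neq\varnothing$ and let $H\in\Herm(\H)$. Let $\nu_k$ be the largest eigenvalue of the compression of $H\otimes\I^{\otimes(k-1)}$ to $I_k^\perp$. Then $\nu_k$ is non-increasing and tends to $h=\max_{\psi\psi^*\in\X}\langle\psi,H\psi\rangle$.
\end{cor}

\begin{proof}
We have $\nu_k=\max_{\rho\in\T_k}\tr(H\rho)$, and $\X\subseteq\T_{k+1}\subseteq\T_k$ by~\eqref{eq:points} and~\eqref{eq:nested}. So $\nu_k$ decreases to some $\nu\geq h$. The sets $\{\rho\in\T_k:\tr(H\rho)\geq\nu\}$ are nonempty, compact and nested, so they share a point. It lies in $\conv(\X)$ by Theorem~\ref{thm:main}, whence $\nu\leq h$.
\end{proof}

\section{Certifying $\X$-tangled subspaces}\label{sec:sub}

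For a subspace $\U\subseteq\H$, let $I(\U)$ be the ideal generated by the linear forms vanishing on $\U$. Then $I(\U)_k^\perp=S^k(\U)$, and so
\[
(I+I(\U))_k^\perp=I_k^\perp\cap S^k(\U)=I_k^\perp\cap\U^{\otimes k}.
\]
Completeness of the test for subspaces~\cite[Corollary 1.7]{DJL24} is a form of Hilbert's Nullstellensatz. We did not use the Nullstellensatz in Section~\ref{sec:main}, and it now comes out as a consequence.

\begin{cor}\label{cor:null}
A subspace $\U$ is $\X$-tangled exactly when some $k\geq1$ has $I_k^\perp\cap S^k(\U)=\{0\}$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main} to the ideal $I+I(\U)$, whose variety is empty exactly when $\U$ is $\X$-tangled. The corresponding sets $\T_k$ are compact and nested, so their intersection is empty exactly when one of them is. Finally, $\T_k=\varnothing$ means that $I_k^\perp\cap S^k(\U)=\{0\}$.
\end{proof}

\subsection{The generic degree bound}\label{sec:generic}

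We use two elementary observations. First, for a subspace $\W\subseteq S^k(\H)$ and an $s$-dimensional subspace $\U\subseteq\H$, put
\[
\delta_\W(\U)=\dim(\W\cap S^k(\U)).
\]
This is the nullity of the map $S^k(\complex^s)\to S^k(\H)/\W$ induced by a basis of $\U$. The matrix of that map is polynomial in the basis, so each set $\{\U:\delta_\W(\U)\leq c\}$ is Zariski open.

Second, as $\phi$ ranges over a nonempty open subset of a finite dimensional complex space $\J$, the powers $\phi^{\otimes k}$ span $S^k(\J)$. Indeed, a form vanishing on such a set is zero.

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Let $\W=I_k^\perp$, and let $c$ be the least value of $\delta_\W$, attained at $\U$. Nonempty Zariski open subsets of the Grassmannian are dense, so by Corollary~\ref{cor:null} (whose easy direction is just~\eqref{eq:points}) it suffices to prove that $c=0$.

Suppose $c>0$. Choose a nonzero $v\in\W\cap S^k(\U)$. By the second observation, some $\ell\in\H^*$ has $(\ell^{\otimes k},v)\neq0$. Then $\ell$ is nonzero on $\U$, so $\U=\K\oplus\complex u$ with $\K=\U\cap\ker\ell$. The space
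\[
\W'=\{w\in\W:(\ell^{\otimes k},w)=0\}
\]
has $\delta_{\W'}(\U)=c-1$. By openness and the minimality of $c$, every $\psi\in\H$ close to $u$ satisfies
\[
\delta_{\W'}(\K\oplus\complex\psi)\leq c-1<\delta_\W(\K\oplus\complex\psi).
\]
For each such $\psi$ there is therefore $w\in\W\cap S^k(\K\oplus\complex\psi)$ with $(\ell^{\otimes k},w)\neq0$.

Let $\pi:\H\to\H/\K$ be the quotient map. Then $\pi^{\otimes k}w$ is a multiple of $(\pi\psi)^{\otimes k}$, and it is nonzero because $\ell$ factors through $\pi$. So $\pi^{\otimes k}(\W)$ contains $(\pi\psi)^{\otimes k}$ for all $\psi$ close to $u$, and these powers span $S^k(\H/\K)$. Since $\dim(\H/\K)=N-s+1$, we obtain
\[
\dim\W\geq\dim S^k(\H/\K)=\binom{N-s+k}{k},
\]
contrary to hypothesis.
\end{proof}

\begin{example}[Schmidt rank]
Let $\H=\complex^{n_1}\otimes\complex^{n_2}$, and let $I$ be the full ideal of the pure states of Schmidt rank at most $r$. Fix $0<\varepsilon<1$, put $k=\lceil e(r+1)^2/\varepsilon\rceil$, and suppose $n_1,n_2\geq k$. The matrices of rank at most $r$ are the products of an $n_1\times r$ matrix and an $r\times n_2$ matrix. Hence $I_k^\perp$ is a linear image of $S^k(\complex^{rn_1})\otimes S^k(\complex^{rn_2})$. Using $k!>(k/e)^k$, we get
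\[
\dim I_k^\perp\leq\frac{(r+1)^{2k}N^k}{(k!)^2}<\frac{(\varepsilon N)^k}{k!}\leq\binom{N-s+k}{k}
\qquad\text{for } s\leq(1-\varepsilon)N.
\]
A generic subspace of dimension at most $(1-\varepsilon)N$ is thus certified at level $k$, which depends only on $r$ and $\varepsilon$. In~\cite[Section 6.4]{DJL24} a constant level is obtained from the dimension formula for Schur modules.
\end{example}

\end{document}
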